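# Concurrent PAC RL with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Brunskill showed that an agent acting in $K$ copies of an MDP can learn $K$ times faster by sharing experience. We ask how much of this speedup survives when $B$ of the tasks, of unknown identity, are different and must also be solved. For small $\epsilon$ and $S\ge4$ states, the optimal speedup is $\min_{4\le \ell\le S}\gamma^{-\ell}(K/B)^{2/\ell}$, up to logarithms and factors polynomial in the size, diameter and horizon of the MDP. On a fixed state space, a single outlier therefore reduces the speedup from $K$ to $K^{2/S}$. On large state spaces it leaves $\exp\sqrt{8\ln(1/\gamma)\ln K}$. Our algorithm also handles several hidden types of task. It is not told the number of outliers, the number of types, or the gap between types. We show that not knowing the gap costs as much as one outlier.

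---

A tutoring system may serve thousands of students who respond alike and a handful who do not. It should pool the experience of the many. It also owes the few a good policy, and it does not know who they are.

Guo and Brunskill (2015) gave the first sample complexity analysis of such concurrent reinforcement learning (RL). They obtain a linear speedup when the tasks are known to be identical. They also obtain it when the tasks fall into types separated by a known gap $\Gamma$, by examining every task at resolution $\Gamma$ and then trusting the resulting clusters. A task that differs from its cluster by less than $\Gamma$ may receive the wrong policy forever, and one such task makes the sample complexity infinite. The obvious repair is to examine every task at full accuracy, which gives up all the benefit of sharing. Can any speedup be kept?

Earlier work does not answer this. Brunskill and Li (2013) and Nguyen and Mehta (2023) assume a known separation between types. Zhang and Wang (2021) allow concurrent tasks to be arbitrarily close, but require a known bound on their dissimilarity and leave adaptivity open. For bandits with unknown dissimilarity, Wang et al. (2021) prove that sharing cannot substantially improve gap-dependent regret. Huang and He (2023) transfer without knowing the similarity, for the benefit of a designated target task. Byzantine-robust RL (Chen et al. 2023) tolerates deviating agents but does not have to solve their tasks. Clusters with outlier tasks have been studied in supervised learning (Duan and Wang 2023), where there is no exploration.

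We show that in the Probably Approximately Correct (PAC) setting the answer is neither a linear speedup nor none. It is $G(K/B)$, where

$$G(x)=\min_{4\le \ell\le S}\ \gamma^{-\ell}x^{2/\ell}\qquad(\ell\text{ an integer}). \tag{1}$$

The lower bound holds even if $B$ and both MDPs involved are known. The matching algorithm needs no information about how the tasks are related. To our knowledge these are the first matching bounds for concurrent PAC RL without a known gap.

## Background

An MDP has $S\ge4$ states, $A\ge2$ actions, a transition model $T$, random rewards in $[0,1]$ with means $R$, and a discount factor $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. The *loss* of action $a$ in state $s$ is $V^*(s)-Q^*(s,a)$. The *parameter vector* $\theta$ lists all mean rewards and transition probabilities, and $\|\cdot\|$ is the maximum norm.

The agent acts in $K$ independent tasks with common states and actions. It takes one action per task per round, with no resets. Every task has diameter at most a known $D$: each state can be reached from each other state in at most $D$ expected steps (Jaksch, Ortner, and Auer 2010).

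Let $\mathcal F_t$ contain everything the agent has observed or stored before it draws the actions of round $t$. Fix $\epsilon,\delta\in(0,1)$. Task $k$ makes a *mistake* in round $t$ if

$$\mathbb E\Big[\sum_{u\ge0}\gamma^u r_{k,t+u}\,\Big|\,\mathcal F_t\Big]<V_k^*(s_{k,t})-\epsilon .$$

This is the usual criterion on the value of the algorithm's own, possibly randomized, policy (Kakade 2003; Strehl and Littman 2008). It is also the criterion in Guo and Brunskill's proof. In particular, a round is a mistake whenever the conditional expected loss of its action exceeds $\epsilon$. The *sample complexity* is a bound on the total number of mistakes in all tasks that holds with probability $1-\delta$.

We write $O^*$ to hide a fixed polynomial in $S,A,D,H$ and $\log(K/\epsilon\delta)$. Up to such factors, learning without sharing costs $K/\epsilon^2$ mistakes, and we measure speedup against this.

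We use one earlier result as a subroutine. By Theorem 2 of Guo and Brunskill (2015), PAC-EXPLORE visits every state–action pair $m_e$ times within $\tilde O(SADm_e)$ steps with high probability, provided $m_e=\tilde\Omega(SD^2)$. The dependence on the failure probability is logarithmic. Hence $m$ samples of every pair can be collected in $O^*(m)$ rounds, for each $m\ge1$ used below.

## Concurrent RL in Almost Identical Environments

We first suppose that all tasks are identical except for at most $B$ arbitrary *outliers*.

Here is the idea behind (1). Each task can check the shared model to accuracy $\kappa\epsilon$ at a cost of $(\kappa\epsilon)^{-2}$ mistakes. If an outlier passes this check, its optimal actions have loss at most about $\kappa\epsilon$ in the shared model. An ordinary task can try such an action with probability $1/\kappa$ without making a mistake. The difference may, however, be visible only after $S$ such actions in a row. The outlier then needs $\kappa^S(\kappa\epsilon)^{-2}$ rounds to notice it. The two costs balance when $K=B\kappa^S$, which gives a speedup of $\kappa^2=(K/B)^{2/S}$. Discounting limits the useful length of the chain, and this produces the minimum over $\ell$.

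No algorithm does better. Proofs that are not given in the text are in the appendix.

**Theorem 1.** *Let $1\le B\le K/2$, $D\ge S$, $\delta\le1/8$ and $\epsilon\le 1/(48S\sqrt{G(K/B)})$. There are MDPs $M$ and $M'$ such that, when at most $B$ tasks are $M'$ and the rest are $M$, every algorithm has worst-case sample complexity*

$$\Omega\left(\frac{K}{S^2\epsilon^2\,G(K/B)}\right).$$

*For a suitable such pair, every deterministic algorithm has sample complexity $\Omega(K/\epsilon^2)$.*

Theorem 2 below matches the first bound up to an $O^*(1)$ factor. The optimal speedup is therefore $G(x)$ with $x=K/B$, and it has two regimes. Let $\ell^*=\sqrt{2\ln x/\ln(1/\gamma)}$ be the real minimizer in (1).

- If $S\le\ell^*$, then $G(x)=\gamma^{-S}x^{2/S}$.
- If $S\ge\ell^*$, then $G(x)=\Theta\big(\exp\sqrt{8\ln(1/\gamma)\ln x}\big)$.

In the second regime, the constant 8 is exact when $\gamma$ is fixed and $S,A,D,\log(K/\epsilon\delta)$ are polylogarithmic in $x$. In both regimes the speedup requires randomized actions.

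## Concurrent RL in Environments with an Unknown Gap

We now allow several types. Say that the tasks have *structure* $(N,\Gamma,B)$, where $N\ge1$, $0<\Gamma\le1$ and $1\le B\le K$, if:

1. Apart from at most $B$ outliers, each task has one of $N$ parameter vectors, called types.
2. Distinct types are at distance at least $\Gamma$.

The types may have any sizes. Guo and Brunskill measure the gap in $L_1$ at one state–action pair, which changes $\Gamma$ by a factor of at most $S+1$. Our algorithm is not given $N$, $\Gamma$ or $B$.

**Dithering.** Given a *reference* MDP with parameters $\bar\theta$, let $\bar V$ and $\bar Q$ be its optimal values and let $\bar g=\bar V-\bar Q$ be its losses. Put $\eta=\epsilon/(4H)$. The *dithering policy* $\bar\pi$ fixes one greedy action in each state. It plays each other action with probability $\frac1A\min\{1,\eta/\bar g(s,a)\}$, and the greedy action with the remaining probability. Its expected reference loss is at most $\eta$ in every state. This is a form of inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020).

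**Parameters.** For a large absolute constant $C$, set

$$\epsilon_0=\frac{\epsilon}{64AS^3H^4},\qquad L=S+\Big\lceil H\ln\frac{8H^2}{\epsilon}\Big\rceil,\qquad \tau^2=C\ln\frac{SAHK}{\epsilon\delta}.$$

Let $m_j=2^j$, and let $e_j=\tau/\sqrt{m_j}$ be the corresponding confidence radius. Let $J$ be the least index with $9e_J<\epsilon_0$, so that $m_J=O^*(\epsilon^{-2})$. Choose an integer $c=O^*(1)$ such that PAC-EXPLORE collects $m\le2m_J$ samples of every pair in $cm$ rounds, except with probability $e^{-\tau^2}$. Define

$$\Psi(\kappa)=\max_{4\le\ell\le S}\kappa^\ell\gamma^{\ell^2/2},\qquad y_i=2^{J-i},\qquad B_i=\frac{K}{\Psi(4\sqrt{y_i})},\qquad f_i=1000\tau^2B_i .$$

Note that $\Psi(\kappa)\le x$ exactly when $\kappa^2\le G(x)$.

Epoch $i$ of the algorithm tests the guess that $m_i$ samples separate the types and that there are at most $B_i$ outliers. It does so by auditing fewer and fewer tasks at finer and finer accuracy, as in Levin's work investment strategy (see Goldreich 2014). Clustering follows Guo and Brunskill: pick a remaining task as pivot, remove it together with all tasks whose estimates lie within a given radius of its own, and repeat.

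> **Algorithm 1: AUDIT-CLUSTER**
>
> **For** each epoch $i=0,\dots,J$, skipping those with $i<J$ and $B_i<1$:
>
> 1. Mark all tasks unsettled.
> 2. **For** each stage $j=i,\dots,J$, lasting $2cm_j$ rounds:
>    - Make each settled task an auditor for this stage, independently with probability $2^{i-j}$.
>    - Unsettled tasks and auditors collect two batches of $m_j$ samples of every pair. All other tasks follow the dithering policy of their reference.
>    - If more than $f_i$ auditors have a first-batch estimate more than $3e_j$ from their reference, go to the next epoch. Otherwise the stage is *passed*.
>    - Cluster the unsettled tasks by their first-batch estimates, with radius $2e_j$.
>    - Settle each cluster that has at least $2^{J-j}$ members. Its reference is the average of their second-batch estimates.
> 3. Go to the final phase.
>
> **Final phase.** Each task dithers. Whenever its number of final-phase samples of a pair reaches some $m_j$ with $j\le J$, it tests whether their estimate is within $8e_j$ of the reference at that pair. If a test fails, the task dithers for $L$ more rounds and then collects $m_J$ fresh samples of every pair. It follows the dithering policy of this private estimate forever.

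Stage $J$ settles every remaining task, and epoch $J$ has no auditors. So the final phase is always reached.

We need three lemmas. Call a state $s$ *bad* for a task if $V^*(s)-V^{\bar\pi}(s)>3\epsilon/4$, with both values taken in the task's true MDP. Since $\gamma^LH\le\epsilon/8$, a task that is committed to dithering for the next $L$ rounds can make a mistake only in a bad state.

The first lemma shows that dithering from a bad state produces evidence against the reference. Let

$$\Phi(\kappa)=\max_{0\le r\le S-2}\kappa^r\gamma^{r(r+1)/2}\ \ge1 .$$

**Lemma 1.** *Detection by Dithering.* Let $d=\|\theta-\bar\theta\|$, and let $d(z)$ be this distance restricted to the state–action pair $z$. Let $q(z)$ be the probability that $\bar\pi$, started at $s$, plays $z$ within $L$ rounds. If $s$ is bad, then some $z$ satisfies

$$d(z)\ge\epsilon_0\qquad\text{and}\qquad q(z)\,d(z)^2\ge \frac{\epsilon_0^2}{\Phi(d/\epsilon_0)}.$$

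In particular, no state is bad if $d<\epsilon_0$.

For a settled task $k$, let $d_k$ be the distance from $\theta_k$ to its reference. The next two lemmas hold on a common event of probability at least $1-\delta$.

**Lemma 2.** *Clusters and Audits.* In every epoch $i$:

(a) Each clustering step forms at most $N+B$ clusters. In a cluster settled at stage $j$, the members' parameter vectors are within $6e_j$ of one another, and $d_k\le7e_j$.

(b) If stage $j$ is passed, at most $2f_i2^{j-i}$ of the tasks that ever settle in this epoch have $d_k>7e_j$.

(c) Take any settled clusters and a point $\phi_C$ for each cluster $C$. For every $j\le J$, the number of their members with $d_k>2e_j$ is at most $4e_j^{-2}\sum_C\sum_{k\in C}\|\theta_k-\phi_C\|^2$.

(d) If $6e_i<\Gamma$ and $B_i\ge B$, every stage is passed.

**Lemma 3.** *Final Phase.* A task with $d_k\le7e_J$ makes no mistakes in the final phase. Any other task makes $O^*(m_J\Phi(d_k/\epsilon_0))$.

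**Theorem 2.** *If the tasks have structure $(N,\Gamma,B)$, then with probability at least $1-\delta$ the number of mistakes of AUDIT-CLUSTER is*

$$O^*\left(\frac K{\Gamma^2}+\frac N{\epsilon^2}+\frac{K}{\epsilon^2\,G(K/B)}\right). \tag{2}$$

*Proof.* Write $G=G(K/B)$ and $W=K/\Gamma^2+(N+K/G)m_J$. We show that there are $O^*(W)$ mistakes. Taking $\ell=4$ in (1) gives $G\le16\sqrt{K/B}\le16K/B$, so $Bm_J\le16W$.

We first record that

$$f_i\,y_i\,m_J\,\frac{\Phi(\sqrt v)}{v}\le1000\tau^2Km_i\qquad\text{for }1\le v\le y_i. \tag{3}$$

This is equivalent to $\Phi(\sqrt v)/v\le\Psi(4\sqrt{y_i})/y_i^2$. The terms on the left with $r\le2$ are at most 1, while the $\ell=4$ term on the right is $256\gamma^8\ge1$. A term with $r>2$ is at most $y_i^{r/2-1}\gamma^{r(r+1)/2}$. This is at most the term on the right with $\ell=r+2$, because $\ell^2/2-r(r+1)/2\le2\ell$ and $4\gamma^2\ge1$.

*Epochs.* If $6e_i<\Gamma$ and $16y_i\le G$, then $B_i\ge B\ge1$. Such an epoch is not skipped, and by Lemma 2(d) no later epoch is run. So if epoch $i\ge1$ is run, one of these two conditions fails at $i-1$. Every epoch that is run therefore satisfies

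$$m_i\le\max\{72\tau^2/\Gamma^2,\ 32m_J/G\},\qquad\text{and hence}\qquad Km_i=O^*(W). \tag{4}$$

*Exploring tasks.* There are at most $(J+1)^2=O^*(1)$ stages in all, so it suffices to bound the mistakes in one stage $j$ of one epoch $i$. We count its last $L$ rounds as mistakes in all tasks, which costs $KL$.

There are $K$ unsettled tasks if $j=i$, and at most $(N+B)2^{J-j+1}$ otherwise, by Lemma 2(a). There are at most $6K2^{i-j}+2\tau^2$ auditors, by event (E2) in the appendix. Multiplying these counts by the stage length $2cm_j$ gives $O^*(Km_i+(N+B)m_J)=O^*(W)$.

*Dithering tasks within a stage.* These exist only if $j>i$. Before the last $L$ rounds, only those with $d_k\ge\epsilon_0$ make mistakes, by Lemma 1.

If $14e_{j-1}\ge\Gamma$, the stage lasts $O^*(\Gamma^{-2})$ rounds and costs $O^*(K/\Gamma^2)$.

Otherwise, at most one type lies within $7e_{j-1}$ of the reference of a settled cluster $C$. Let $\phi_C$ be that type, or the reference itself if there is none. For a member with $d_k\le7e_{j-1}$, the distance $\|\theta_k-\phi_C\|$ is zero unless $k$ is an outlier, in which case it is at most $14e_{j-1}$. For any other member it is at most $2d_k$.

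Group these other members by the index $h\in\{i+1,\dots,j-1\}$ for which $7e_h<d_k\le7e_{h-1}$. Stage $h$ was passed, so Lemma 2(b) gives

$$\sum_C\sum_{k\in C}\|\theta_k-\phi_C\|^2\le196Be_{j-1}^2+\sum_h2f_i2^{h-i}(14e_{h-1})^2\le196Be_{j-1}^2+784Jf_ie_i^2 .$$

By Lemma 2(c) at index $J$, only $O(B2^{J-j}+Jf_iy_i)$ settled tasks have $d_k\ge\epsilon_0$. Over the stage they cost $O^*(Bm_J+f_iy_im_J)$. This is $O^*(W)$ by (3) with $v=1$ and (4).

*Final phase.* Let $i$ be the last epoch, all of whose stages were passed. By Lemma 3 we need only consider tasks with $7e_j<d_k\le7e_{j-1}$ for some $i<j\le J$. Put $v=2^{J-j+1}\le y_i$. These tasks have $d_k/\epsilon_0\le\sqrt v$, and by Lemma 2(b) there are at most $4f_iy_i/v$ of them. Together they make

$$O^*\big(f_iy_im_J\Phi(\sqrt v)/v\big)=O^*(W)$$

mistakes, by (3) and (4). Summing over $j$ completes the proof. □

We now examine the bound. With $N=\Gamma=1$ it matches Theorem 1, since the last term dominates in that range of $\epsilon$. With $N=\Gamma=1$ and $B=K$ it applies to arbitrary tasks and recovers the no-sharing bound $O^*(K/\epsilon^2)$.

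If $\Gamma$ is known and there are no outliers, the first two terms of (2) suffice. One clusters as Guo and Brunskill do and then pools $O^*(\epsilon^{-2})$ samples per cluster. If $\Gamma$ is unknown, Theorem 2 adds $K/(\epsilon^2G(K))$ even when there are no outliers. This addition is necessary.

**Theorem 3.** *Let $\lambda\ge1$, $F\ge0$, $K\ge2$, $D\ge S$, $\delta\le1/8$ and $\epsilon\le1/(64S\lambda^{1/4}\sqrt{G(K)})$. Suppose that, for every $\Gamma\in(0,1]$, one and the same algorithm has sample complexity at most $\lambda K/\Gamma^2+F$ on all collections with at most two types, gap at least $\Gamma$ and no outliers. Then*

$$\lambda K+F=\Omega\left(\frac{K}{\sqrt\lambda\,S^2\epsilon^2\,G(K)}\right).$$

The proof uses a type with a single member. It does not apply if the algorithm is promised that all types are large.

## Conclusion and Future Work

The linear speedup of concurrent PAC RL depends on knowing that no task is slightly different from the rest. Without that knowledge the optimal speedup is $G(K/B)$, and one algorithm attains it for all $B$ at once while also discovering hidden types.

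Our results are theoretical. They settle the dependence on $K$, $B$ and $\epsilon$ up to logarithms, but the hidden polynomial in $S,A,D,H$ is large and we have not optimized it. We also leave open the cases $S\le3$ and whether the diameter assumption can be removed.

## Appendix

### Lower Bounds

We use a combination lock (Koenig and Simmons 1993; Kakade 2003) whose losses grow geometrically. Fix $4\le\ell\le S$ and $\Delta>0$, and put $g_i=\gamma^{\ell-i}\Delta$. Assume

$$g_1\ge3\epsilon,\qquad \ell\Delta\le1/8. \tag{5}$$

There are $\ell$ levels. Level 1 is a cycle of $S-\ell+1$ states containing the start state, and every other level is a single state. Action NEXT moves up one level, or from level $\ell$ to the start state. Every other action is called BACK. It moves along the cycle at level 1, and to the start state from any other level. The diameter is at most $S$.

Rewards are Bernoulli. In $M$, BACK has mean $1/2$ and NEXT at level $i$ has mean $1/2-g_i$. Thus $V^*\equiv H/2$ and NEXT has loss $g_i$.

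In $M'$, the mean of NEXT at level $\ell$ is raised by $2\ell\Delta$. Let $H/2+h_i$ be the value at level $i$ of always playing NEXT in $M'$. Then $h_1=\ell g_1/(1-\gamma^\ell)$ and $h_{i+1}=(h_i+g_i)/\gamma>h_i$. Deviating once to BACK loses $h_i-\gamma h_1\ge(1-\gamma)h_1\ge g_1$. So this policy is optimal, and BACK has loss at least $3\epsilon$ everywhere.

Define

$$n=\frac1{1500\,\ell^2\Delta^2},\qquad \rho=\prod_{i=1}^\ell\frac{\epsilon}{g_i}\le\Big(\frac\epsilon\Delta\Big)^\ell\gamma^{-\ell^2/2}.$$

**Lemma 4.** Let $\delta\le1/8$. Suppose an algorithm has sample complexity $\zeta_0$ whenever exactly $B-1$ tasks are $M'$, and $\zeta_1$ whenever exactly $B$ are, the rest being $M$. Then

$$\frac{\zeta_0}{K-B+1}+\frac{2\rho\,\zeta_1}{B}\ge\frac n2 .$$

*Proof.* Call a round of task $k$ at level $i$ *paid* if the conditional probability of NEXT exceeds $\epsilon/g_i$. This is determined by $\mathcal F_t$. A paid round is a mistake if the task is $M$. An unpaid round plays BACK with probability at least $2/3$, so it is a mistake if the task is $M'$.

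Let $t_0=\lfloor n/\rho\rfloor$. By (5), $\rho\le1/81$ and $n\ge64/1500$, so $t_0-n\ge n/(2\rho)$. Let $E_k$ be the event that task $k$ has at most $n$ paid rounds among rounds $0,\dots,t_0-1$. Let $\sigma$ be the first of these rounds at which the count exceeds $n$, or $t_0$ if there is none. Then $\sigma$ is a stopping time and $E_k\in\mathcal F_\sigma$.

Each play of NEXT at level $\ell$ ends a run of $\ell$ consecutive plays of NEXT, and these runs are disjoint. At most $n$ runs completed before $\sigma$ contain a paid round. A run with no paid round starts at a given time with probability at most $\rho$. So task $k$ samples the distinguishing reward at most $n+t_0\rho\le2n$ times in expectation before $\sigma$.

Let $\Pr_U$ be the law of the process when $U$ is the set of $M'$ tasks, and let $k\notin U$. One distinguishing sample has KL divergence at most $\frac{16}3(2\ell\Delta)^2\le22\ell^2\Delta^2$. By the chain rule at a stopping time (as in Kaufmann, Cappé, and Garivier 2016), the divergence between $\Pr_U$ and $\Pr_{U\cup\{k\}}$ on $\mathcal F_\sigma$ is at most $44/1500$. Pinsker's inequality gives

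$$\Pr\nolimits_U(E_k)\le\Pr\nolimits_{U\cup\{k\}}(E_k)+1/8 .$$

Average this over a uniform set $U$ of size $B-1$ and a uniform $k\notin U$. Equivalently, $U\cup\{k\}$ is a uniform set of size $B$ and $k$ is uniform in it. An $M$ task for which $E_k$ fails makes more than $n$ mistakes. An $M'$ task for which $E_k$ holds makes at least $t_0-n$. Therefore

$$1-\delta-\frac{\zeta_0}{n(K-B+1)}\le\delta+\frac{2\rho\,\zeta_1}{nB}+\frac18,$$

which implies the claim. □

*Proof of Theorem 1.* Let $x=K/B$, and let $\ell$ attain $G=G(x)$. We claim that $\gamma^{\ell-1}\sqrt G\ge1/2$. If $\ell=4$, this follows from $\sqrt G\ge\gamma^{-2}$. If $\ell>4$, comparing with $\ell-1$ in (1) gives $x^{1/\ell}\ge\gamma^{-(\ell-1)/2}$, so $\sqrt G\ge\gamma^{1/2-\ell}$.

Take $\Delta=6\sqrt G\epsilon$. Then (5) holds and $\rho\le6^{-4}/x$. Lemma 4 with $\zeta_0=\zeta_1=\zeta$ gives $\zeta\ge nK/5=\Omega(K/(S^2G\epsilon^2))$.

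A deterministic algorithm never plays NEXT in an unpaid round. The proof of Lemma 4 then works with $\rho$ replaced by an arbitrarily small positive number. Taking $\ell=4$ and $\Delta=3\gamma^{-3}\epsilon$ gives $\zeta=\Omega(K/\epsilon^2)$. □

*Proof of Theorem 3.* Take $B=1$, let $\ell$ attain $G=G(K)$, and put $\Delta=8\lambda^{1/4}\sqrt G\epsilon$. As above, (5) holds, and now $\rho\le1/(4096\lambda K)$.

Identical tasks are covered by $\Gamma=1$, so we may take $\zeta_0=\lambda K+F$. The gap between $M$ and $M'$ is $2\ell\Delta$, so we may take $\zeta_1=375\lambda Kn+F$. Lemma 4 gives $\lambda+2F/K+750n/4096\ge n/2$. Hence $\lambda K+2F\ge nK/4$, which is the claim. □

### Detection by Dithering

*Proof of Lemma 1.* Define the Bellman residual

$$b(z)=R(z)+\gamma\sum_yT(y|z)\bar V(y)-\bar Q(z).$$

It satisfies $|b(z)|\le\min\{H,\,2SH\,d(z)\}$. Since $s$ is bad, one of the following two cases holds.

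*Case 1: $\bar V(s)-V^{\bar\pi}(s)>\epsilon/2$.* Telescoping along a trajectory of $\bar\pi$ gives

$$V^{\bar\pi}(s)-\bar V(s)=\mathbb E\sum_t\gamma^t\big(b(z_t)-\bar g(z_t)\big).$$

The $\bar g$ terms total at most $H\eta=\epsilon/4$. The $b$ terms with $t\ge L$ total at most $\gamma^LH^2\le\epsilon/8$ in absolute value. Hence $H\sum_zq(z)|b(z)|\ge\epsilon/8$, and some $z$ has $q(z)d(z)\ge\epsilon/(16S^2AH^2)\ge\epsilon_0$. Both claims follow.

*Case 2: $V^*(s)-\bar V(s)>\epsilon/4$.* Let $u=V^*-\bar V$ and $z_x=(x,\pi^*(x))$. Define

$$w(x)=u(x)+\bar g(z_x)=b(z_x)+\gamma\sum_yT(y|z_x)u(y).$$

Since $u\le w$, we have $w\le H\max|b|\le2SH^2d$.

Let $\alpha=1/(4SH)$. We build a path starting from $x_1=s$. At a state $x$ with $w(x)>0$, stop if $b(z_x)\ge\alpha w(x)$. Otherwise $\gamma\sum_yT(y|z_x)u(y)>(1-\alpha)w(x)$. Successors with $\gamma u(y)\le(1-2\alpha)w(x)$ contribute at most $(1-2\alpha)w(x)$ to this sum. So some other successor $y$ contributes at least $\alpha w(x)/S$, and we move to it. It satisfies

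$$u(y)>0,\qquad w(x)<\frac{\gamma\,w(y)}{1-2\alpha},\qquad T(y|z_x)\ge\frac{\alpha\,w(x)}{S\,w(y)} .$$

Because $\gamma<1-2\alpha$, the value of $w$ increases strictly. The path $x_1,\dots,x_\ell$ therefore has distinct states and stops with $\ell\le S\le L$.

Write $w_i=w(x_i)$. Since $(1-2\alpha)^S\ge1/2$,

$$\epsilon/4<w_i\le4SH^2d\,\gamma^{\ell-i}. \tag{6}$$

Take $z=z_{x_\ell}$. The stopping rule gives $d(z)\ge\alpha w_\ell/(2SH)\ge\epsilon_0$.

Both $\bar g(z_{x_i})$ and $\eta$ are at most $w_i$. So at $x_i$ the policy $\bar\pi$ plays $\pi^*(x_i)$ with probability at least $\eta/(Aw_i)$. Multiplying the action and transition probabilities along the path gives

$$q(z)d(z)^2\ge\Big(\frac\eta A\Big)^{\ell}\Big(\frac\alpha S\Big)^{\ell-1}\Big(\frac{\alpha}{2SH}\Big)^2\frac{w_1w_\ell}{\prod_{i=1}^\ell w_i}.$$

If $\ell=1$, this is at least $\epsilon_0^2$, because $w_1\ge\eta$. If $\ell=r+2\ge2$, it equals

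$$\frac{\eta^2\alpha^3}{4A^2S^3H^2}\prod_{i=2}^{\ell-1}\frac{\eta\alpha}{ASw_i}.$$

The leading factor is at least $\epsilon_0^2$. By (6), the factor indexed by $i$ is at least $\epsilon_0/(d\gamma^{\ell-i})$. The whole expression is therefore at least $\epsilon_0^2(d/\epsilon_0)^{-r}\gamma^{-r(r+1)/2}\ge\epsilon_0^2/\Phi(d/\epsilon_0)$. □

### Clusters, Audits and the Final Phase

For each task, pair and sampling period, regard the outcomes as drawn in advance and revealed one per visit. We use the following events.

**(E1)** Every collection finishes on time. Every estimate that a task forms from $m_j$ samples of a pair is within $e_j$ of the truth. Every cluster reference is within $e_J$ of the mean $\mu_C$ of its members' parameter vectors.

**(E2)** In each stage $j$, consider three sets of settled tasks: all of them, those with $d_k>2e_j$, and those with $d_k>7e_j$. For each set, the number $X$ of its auditors and its conditional mean $\nu$ satisfy $X\le6\nu+2\tau^2$. If $\nu\ge8\tau^2$, they also satisfy $X>\nu/2$.

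The estimates in (E1) are controlled by Hoeffding's inequality. For a reference, condition on the first batches. Each of its coordinates then averages at least $m_J$ independent variables in $[0,1]$. Event (E2) follows from Chernoff's bounds. A third event, (E3), is defined in the proof of Lemma 3.

In total there are $O(KS^2A(J+1)^2)$ conditions, each failing with probability at most $2e^{-\tau^2}$. Since $J=O(\log(\tau/\epsilon_0))$, all of them hold with probability at least $1-\delta$ when $C$ is large enough.

*Proof of Lemma 2.*

(a) Two tasks of the same type have estimates within $2e_j$ of each other, so at most one of them becomes a pivot. This gives at most $N+B$ clusters. Every member's true parameter vector is within $3e_j$ of the pivot's estimate. Hence members are within $6e_j$ of one another, and $d_k\le6e_j+e_J\le7e_j$.

(b) By (a), a task with $d_k>7e_j$ settled before stage $j$. If such a task exists, then $i<J$ and so $B_i\ge1$. Each such task exceeds the threshold $3e_j$ if it is audited in stage $j$. If there were more than $2f_i2^{j-i}$ of them, we would have $\nu>2f_i\ge8\tau^2$. Then (E2) would give $X>f_i$, and the stage would not be passed.

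(c) If $d_k>2e_j$, then $\|\theta_k-\mu_C\|>e_j$. By the triangle inequality and convexity,

$$\sum_{k\in C}\|\theta_k-\mu_C\|^2\le2\sum_{k\in C}\|\theta_k-\phi_C\|^2+2|C|\,\|\mu_C-\phi_C\|^2\le4\sum_{k\in C}\|\theta_k-\phi_C\|^2 .$$

Summing over clusters and dividing by $e_j^2$ gives the count.

(d) By (a) and $6e_i<\Gamma$, the non-outliers of a settled cluster share one type. Let $\phi_C$ be that type, or any member's parameter vector if all members are outliers. The double sum in (c) is then at most $36Be_i^2$. So at most $144B2^{j-i}$ settled tasks have $d_k>2e_j$. Only these can exceed the threshold in stage $j$. By (E2), at most $864B+2\tau^2\le f_i$ of them are audited. □

*Proof of Lemma 3.* Until a test fails, the task is always committed to dithering for the next $L$ rounds, so it makes mistakes only in bad states. If $d_k\le7e_J$, then no state is bad by Lemma 1, and no test fails by (E1).

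Otherwise fix a bad state $s$, and take $z$ from Lemma 1. Let $j$ be the least index with $9e_j<d(z)$. Since $\epsilon_0\le d(z)\le1$, we have $1\le j\le J$ and $m_j\le162\tau^2/d(z)^2$. By (E1), a test has failed by the time $z$ has been played $m_j$ times.

Until a test fails, start a *trial* at the first visit to $s$, and at each later visit that comes at least $L$ rounds after the previous start. Given the past, a trial plays $z$ within its $L$ rounds with probability $q(z)$. Put

$$n_s=\Big\lceil\frac{2m_j+8\tau^2}{q(z)}\Big\rceil\le\frac{333\tau^2}{q(z)d(z)^2}\le5m_J\Phi(d_k/\epsilon_0).$$

The last step uses Lemma 1 and $\epsilon_0^2>81\tau^2/m_J$.

By Chernoff's bound, the probability that $n_s$ trials take place and fewer than $m_j$ of them play $z$ is at most $e^{-\tau^2}$. Let **(E3)** be the event that this happens for no task and no bad state. Then at most $n_s$ trials start, so $s$ is visited at most $Ln_s$ times before a test fails.

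A failed test costs at most $L+cm_J$ further mistakes. After that, the private estimate is within $e_J<\epsilon_0$ of the truth, so no state is bad. The task therefore makes at most $5SLm_J\Phi(d_k/\epsilon_0)+L+cm_J$ mistakes. □
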